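# Sharp Query Complexity of Active Clustering Through Noisy Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many noisy pairwise queries are needed to cluster a large set of $M$ items with vanishing error probability $\delta$. When each answer is correct with probability $p>1/2$, this number is an explicit function of the cluster sizes. One formula applies however the number of clusters $K$ and $\ln(1/\delta)$ grow with $M$. For $K\ge2$ equal clusters of size much larger than $\ln(K/\delta)$, it equals

$$\frac{M(K-1)}{2(2p-1)^2}+\frac{M\ln(M/\delta)}{2(2p-1)\ln\frac{p}{1-p}}.$$

A polynomial-time algorithm attains the formula without knowing $K$, the sizes or the noise level. The lower bound rests on an exact direct-sum inequality, which we prove by building a potential from Hilbert functions of points with multiplicities. For asymmetric noise we obtain upper and lower bounds that meet as the asymmetry vanishes.

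## I. Introduction

Many clustering tasks come with no usable features. Instead, an expert or a crowd worker can be asked whether two items belong together, and is sometimes wrong. Record linkage and crowdsourced labelling are standard examples [2], [3]. The basic quantity is the least expected number of questions that recovers a partition of $M$ items into an unknown number $K$ of clusters with probability $1-\delta$.

This quantity has been studied in two limits. Teo, Karthik, Vinayak and Tan [1] fix the instance, let $\delta\to0$, and express the coefficient of $\ln(1/\delta)$ as a sup-inf problem. Their algorithm queries every pair, and they leave open the optimal tradeoffs when $M$ is too large for that. A second line of work lets $M$ grow and obtains worst-case bounds of order $M(K+\ln M)$ with unspecified constants [3], [4]. Neither limit gives the cost of a particular large instance.

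Change of measure gives the cost of *verifying* a clustering. With many clusters, however, most queries may be spent on *finding* it. A natural search compares one item at a time with representatives of known clusters. But a query between two unclassified items is informative about both, and after such queries the posterior is a Potts model on an adaptively chosen graph. We show that although using both ends of a query halves the cost of verification within clusters, it does not reduce the cost of search.

**Contributions.**

- We prove a non-asymptotic direct-sum inequality for the number of cross-cluster queries (Theorem 2). It holds for every adaptive algorithm, and item-by-item search attains equality.
- We derive an explicit lower bound in terms of the cluster sizes, with no restriction on the relative growth of $M$, $K$ and $1/\delta$ (Theorem 1).
- We give a polynomial-time algorithm that matches it (Theorems 3 and 4). The match holds for each size profile separately, except in a regime of very small clusters, where it holds after adding $o(K)$ items (Proposition 1).
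- For uniformly random labels and $\ln M\ll K\ll M/\ln M$, we determine the whole tradeoff between queries and accuracy (Corollary 2).

The matching results assume symmetric noise and that no cluster holds almost all the items.

**Related Works.** Chen, Vinayak and Hassibi [2] use $\widetilde O(MK)$ repeatable queries under pair-dependent noise. When queries cannot be repeated, Mazumdar and Saha [3] and Xia and Huang [4] established the order $M(K+\ln M)$ for large clusters. We borrow from [4] the plan of clustering a sample, labelling the other items roughly, and then verifying. For fixed $K$, Yun and Proutiere [5] found the optimal error exponent of adaptive sampling in the stochastic block model. Their exponent already reflects that one query serves two items, and search is of lower order in their regime. Lutz et al. [6] study the average cost without noise. Sharp constants are known for noisy sorting [7] and threshold functions [8].

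The one-item case of our search problem is the bandit of Feldman [9] and Rodman [10], in which playing the most probable arm is optimal. Our treatment of many items draws on the polynomial method for hyperplane covers [11], the method of multiplicities [12], and the restriction-and-division step of the Horace method [13]. Polynomial identities on grids have also been used against adaptive equality queries in [14]. Averaging lower bounds over relabellings follows [15].

## II. Problem Setup and Preliminaries

Item $v\in[M]$ has an unknown label $c_v\in[K]$. The clusters $g_1,\dots,g_K$ have sizes $n_1\ge\dots\ge n_K\ge1$, and $\mathbf n=(n_a)$ is the *profile*. As in [1], a query on a pair returns $1$ with probability $p>1/2$ if the labels agree, and with probability $q<1/2$ otherwise. Answers are independent and queries may be repeated. An algorithm is *$\delta$-correct* if, on every partition, it stops after an almost surely finite number $\tau$ of queries and outputs that partition with probability at least $1-\delta$.

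Except in Section IV-C, the noise is symmetric: $q=1-p\in(0,1/2)$. Put

$$\Delta=p-q,\qquad r=q/p,\qquad D=\Delta\ln(1/r)=\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q)).$$

**Search Cost:** For $x,y\ge0$, define

$$V(x,y)=\frac1p\sum_{i,j\ge0}\min\{xr^i,\,yr^j\}.\tag{1}$$

This function is symmetric, nondecreasing, concave and homogeneous of degree one. Summing the series gives $V(x,y)=y(\Delta^{-2}+k/\Delta)$ when $y=xr^k$ for an integer $k\ge0$, and $V$ is linear in $y$ between these points. Hence, for $x\ge y>0$ and $k=\log_{1/r}(x/y)$,

$$y\Big(\frac1{\Delta^2}+\frac{\lfloor k\rfloor}{\Delta}\Big)\le V(x,y)\le y\Big(\frac1{\Delta^2}+\frac{\ln(x/y)}{D}\Big),\qquad V(x,y)\le\frac{x+y}{2\Delta^2}.\tag{2}$$

For a distribution $\pi$ on $[K]$, write $V(\pi)=\sum_{a<b}V(\pi(a),\pi(b))$.

**Complexity of a Profile:** The main quantity of the paper is

$$T^*=\sum_{a<b}\max\left\{V(n_a,n_b),\ \frac1D\ln\left[\frac K\delta\binom{n_a+n_b}{n_a}\right]\right\}+\frac{M}{2D}\ln\frac M\delta .\tag{3}$$

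Queries between two clusters must both sort their members and rule out a merger. The same queries can do both jobs, which explains the maximum. The last term pays for certifying that no item is misplaced.

**Notation:** $C$ denotes a constant that depends only on the noise and may change from line to line. Let $R=\sum_a a\,n_a=M+\sum_{a<b}n_b$. By (2),

$$R+K^2\ln(K/\delta)+M\ln(M/\delta)\le C\,T^*.\tag{4}$$

## III. Lower Bound

Let $k_s$ be the number of clusters of size $s$. Define $T^\circ$ by (3), with the $K$ inside the logarithm replaced by $1+k_{n_a+n_b}$.

**Theorem 1.** *Fix $p$ and $\eta>0$. Let the labelling be uniform among those with profile $\mathbf n$, where $n_1\le(1-\eta)M$. Every $\delta$-correct algorithm, even one designed for $\mathbf n$ and $p$, satisfies*

$$\mathbb E[\tau]\ge(1-o(1))\,T^\circ .$$

*The term $o(1)$ vanishes uniformly in $\mathbf n$ as $M\to\infty$ and $\delta\to0$, at any relative rates.*

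Theorem 1 is proved in Appendix A-B. The next statement, proved in Appendix A-C, compares $T^\circ$ with $T^*$.

**Proposition 1.** *Let $M\to\infty$.*

1. *We have $T^\circ=(1-o(1))T^*$ whenever $K^2\ln K=o(T^*)$. This holds if $K^2=o(M)$, if the median cluster size is $\omega(\ln K)$, or if $\ln(1/\delta)=\omega(\ln K)$.*
2. *If $K\to\infty$, then every profile can be enlarged by $o(K)$ items, without decreasing $T^*$, to one for which $T^\circ=(1-o(1))T^*$.*

The main difficulty in Theorem 1 is the term $V$, which we obtain in a more permissive model. Regard the labels of $n$ items as a point $c\in[K]^n\subset\mathbb R^n$. A *hyperplane query* asks whether $c$ lies on a chosen affine hyperplane, and the answer is correct with probability $p$. The hyperplane $z_u=z_v$ gives a pairwise query. The hyperplane $z_v=a$ compares $v$ with a known member of cluster $a$.

**Theorem 2 (direct sum).** *Let the labels be independent with laws $\pi_1,\dots,\pi_n$. Run any adaptive algorithm that makes hyperplane queries and stops almost surely. Let $\hat\pi_v$ be the final posterior law of $c_v$, and let $N_\times$ count the queries whose hyperplane does not contain $c$. Then*

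$$\mathbb E[N_\times]\ \ge\ \sum_{v=1}^n\Big(V(\pi_v)-\mathbb E\,V(\hat\pi_v)\Big).\tag{5}$$

*Equality holds if every query has the form $z_v=a$, where $a$ is a currently most probable label of $v$.*

Theorem 2 is proved in Appendix A-A.

**Remark 1.** An answer $0$ multiplies the relative posterior weight of every point on the hyperplane by $r$. Multiplying a polynomial by the equation of that hyperplane raises its order of vanishing by one at exactly the same points. This correspondence turns the count of answers $0$ into a degree, and the lower bound into a dimension count.

## IV. Achieving the Lower Bound

We first suppose that $p$ is known. Set

$$\epsilon=\frac1{\ln\ln M},\quad \zeta=e^{-\sqrt{\ln M}},\quad \gamma=\frac{\delta}{M^{10}},\quad L=\frac{\sqrt{\ln M}}{\epsilon^2},\quad \langle x\rangle=\lceil\log_{1/r}(1/x)\rceil .$$

For $M<2000$ we use a procedure called **AllPairs**. It queries each pair until the mean of its $t$ answers differs from $1/2$ by more than $\sqrt{\ln(t(t+1)/\gamma)/(2t)}$, and it joins the pairs whose means exceed $1/2$. By Hoeffding's inequality, for any $q<1/2<p$, it errs with probability at most $M^2\gamma$ and has expected cost at most $CM^2\ln(M/\delta)$.

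### A. Sampling Rule

The algorithm maintains disjoint *blocks*. Each block $A_u$ has a distinguished member $u$, its *anchor*. There are three subroutines.

**Test**$(u,v;h,g)$ queries $(u,v)$ until the number of ones minus the number of zeros reaches $h$ (*pass*) or $-g$ (*fail*). The gambler's ruin estimates give:

- On a same-cluster pair, it fails with probability at most $r^g$ and has expected length at most $h/\Delta$.
- On a cross-cluster pair, it passes with probability at most $r^h$ and has expected length at most $g/\Delta$.

**Search**$(v,w,\beta)$ takes weights $w$ on the anchors. It lists the entries $(u,i)$ with $0\le i<\langle\zeta/|A_u|^2\rangle$ in decreasing order of $w(u)r^i$, breaking ties in favour of older anchors. For the $t$-th entry $(u,i)$ it runs the *probe* Test$(v,u;\langle\beta/(t(t+1))\rangle,1)$. It returns the anchor of the first probe that passes, or nothing if all fail. It returns an anchor from a wrong cluster with probability at most $\beta$.

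**Insert**$(v)$ runs Search$(v,w,\gamma)$ with weight $j^{-2}$ on the $j$-th oldest anchor. It adds $v$ to the returned anchor's block. If nothing is returned, $v$ becomes a new anchor.

*Stage 1 (pilot).* Draw independent uniform $\xi_v\in[0,1]$. Insert the items with $\xi_v\le\epsilon$ in increasing order of $\xi_v$.

*Stage 2 (search).* Set $w(u)=(|A_u|/\epsilon+L)/(1-\epsilon)$. Keeping the blocks frozen, run Search$(v,w,\zeta)$ for every other item. Then add each item to the returned anchor's block, or to a *pool* if nothing was returned.

### B. Stopping Rule

*Stage 3 (within blocks).* Arrange each block of size at least two in a cycle, using two parallel edges for size two. Run Test$(\cdot,\cdot;\langle\sqrt{\zeta\delta/M}\rangle,\langle\gamma\rangle)$ on every edge, and mark both ends of each failed edge.

While some marked non-anchor $v\in A_u$ is unchecked, *check* it with Test$(v,u;\langle\gamma\rangle,\langle\gamma\rangle)$. If the check fails, move $v$ to the pool and mark its neighbours on the original cycle. Finally, Insert every item of the pool.

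*Stage 4 (between blocks).* Let $\hat K$ be the number of blocks. For blocks $A,A'$ of sizes $s,t$, put

$$\ell(A,A')=\left\langle \delta\Big/\Big(4\hat K(s+t)\tbinom{s+t}{s}\Big)\right\rangle .$$

Let $Z(A,A')$ be the number of zeros minus the number of ones among the Stage 2 queries between $A$ and $A'$. If $g=\ell(A,A')-Z(A,A')$ is positive, run Test$(\cdot,\cdot;\langle\gamma\rangle,g)$ on the two anchors. After treating all pairs, merge the blocks connected by passed tests and output the result.

**Theorem 3.** *Suppose that every answer is correct with probability at least $p$, where this probability may depend on the pair. The algorithm errs with probability at most $\delta/2$, uses $O(\tau+\mathrm{poly}(M))$ arithmetic operations, and satisfies*

$$\mathbb E[\tau]\le(1+o(1))\,T^*\qquad(M\to\infty).$$

*The bound is uniform over all partitions, all $\delta\in(0,1)$, and $p$ in compact subsets of $(1/2,1)$.*

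Theorem 3 is proved in Appendix B-A.

### C. Unknown and Asymmetric Noise

We now return to the full model of [1]. Write $T^*_\Delta$ and $T^\circ_\Delta$ for the quantities above under symmetric noise with gap $\Delta$, and let

$$\Delta_-=\frac{p-q}{1+|p+q-1|},\qquad \Delta_+=\frac{p-q}{1-|p+q-1|}.$$

**Theorem 4.** *There is an algorithm, given only $M$ and $\delta$ and using polynomial time per query, that is $\delta$-correct for all $0\le q<1/2<p\le1$. For fixed $q>0$ and $p<1$, it satisfies $\mathbb E[\tau]\le(1+o(1))T^*_{\Delta_-}$ as $M\to\infty$, uniformly over $\delta$ and over partitions with $1<K<M$. For such $(p,q)$, Theorem 1 holds with $T^\circ_{\Delta_+}$.*

Theorem 4 is proved in Appendix B-B. Under symmetric noise $\Delta_-=\Delta_+$, so ignorance of the noise costs nothing to first order.

## V. Consequences

The following two results are proved in Appendix C.

**Corollary 1.** *Let $\delta\to0$, $K\ge2$ and $K\ln(K/\delta)=o(M)$. Among $\delta$-correct algorithms, the optimal worst-case expected cost over partitions with at most $K$ clusters is*

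$$(1+o(1))\left[\frac{M(K-1)}{2\Delta^2}+\frac{M\ln(M/\delta)}{2D}\right].$$

**Remark 2.** For a fixed profile, $T^*\sim\frac{K(K-1)+M}{2D}\ln\frac1\delta$ as $\delta\to0$. This limit can be a poor guide. For $1000$ clusters of $1000$ items, with $p=0.6$ and $\delta=10^{-6}$, it gives $1.7\times10^8$, whereas $T^*\approx1.3\times10^{10}$.

Define the *accuracy* of an estimated labelling as the fraction of items it gets right, maximized over permutations of $[K]$.

**Corollary 2.** *Let the labels be independent and uniform on $[K]$, with $\ln M=o(K)$ and $K\ln M=o(M)$. For fixed $\alpha\in(0,1)$, the least expected number of queries that yields expected accuracy at least $\alpha$ is $(\alpha+o(1))MK/(2\Delta^2)$.*

Thus, to first order, a limited budget is optimally spent on clustering a subset of the items exactly.

## VI. Conclusion and Future Research

Formula (3) gives the first-order cost of active clustering under symmetric noise, from a bounded number of clusters to linearly many. It also shows when search, rather than verification, dominates.

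The exact constant for fixed asymmetric noise remains open, because our potential uses the fact that an answer $1$ exactly cancels an answer $0$. We have not settled the case in which one cluster holds all but $o(M)$ items. Nor have we determined the cost of individual profiles for which $T^\circ$ and $T^*$ differ to first order.

## Appendix A. Proofs of Results in Section III

### A. Proof of Theorem 2

**Step 1: The potential.** Let $\mathcal R_d$ be the space of real polynomials in $n$ variables of degree at most $d$, with $\mathcal R_{-1}=\{0\}$. Write $\mathrm{ord}_xf$ for the order of vanishing of $f$ at $x$. For a finitely supported measure $\mu\ge0$ of total mass $|\mu|$, and for $\theta>0$, define

$$\mathcal I_d(\mu,\theta)=\{f\in\mathcal R_d:\ \mu(x)\,r^{\mathrm{ord}_xf}\le\theta\text{ for all }x\},$$

$$F_d(\mu)=(1-r)^n\int_0^\infty\operatorname{codim}_{\mathcal R_d}\mathcal I_d(\mu,\theta)\,d\theta,\qquad \Phi(\mu)=\sum_{d\ge0}\big(|\mu|-F_d(\mu)\big).$$

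The subspace $\mathcal I_d(\mu,\theta)$ is cut out by the conditions $\partial^{\mathbf i}f(x)=0$ for those $(x,\mathbf i)$ with $\mu(x)r^{|\mathbf i|}>\theta$. Counting these conditions gives

$$0\le F_d(\mu)\le(1-r)^n\sum_{x,\mathbf i}\mu(x)r^{|\mathbf i|}=|\mu|.$$

Also, $F_{-1}=0$, and $F_d$ is nondecreasing and homogeneous of degree one in $\mu$.

**Step 2: Its value.** Let $\mu$ be a probability measure on $[K]^n$ with marginals $\pi_v$. For each $v$, enumerate the pairs $(a,i)$ with $\pi_v(a)>0$ and $i\ge0$ as $(a_{v,k},i_{v,k})_{k\ge0}$, in nonincreasing order of $\pi_v(a)r^i$. Then $i_{v,k}$ is the number of earlier occurrences of the label $a_{v,k}$. For $\mathbf k\in\mathbb Z_{\ge0}^n$, put

$$x_{\mathbf k}=(a_{v,k_v})_v,\qquad \mathbf i_{\mathbf k}=(i_{v,k_v})_v,\qquad \omega_{\mathbf k}=\mu(x_{\mathbf k})r^{|\mathbf i_{\mathbf k}|},$$

$$\lambda_{\mathbf k}f=\partial^{\mathbf i_{\mathbf k}}f(x_{\mathbf k}),\qquad P_{\mathbf k}(z)=\prod_v\prod_{j<k_v}(z_v-a_{v,j}).$$

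We have $\lambda_{\mathbf k}P_{\mathbf k}\ne0$, and $\lambda_{\mathbf k}P_{\mathbf k'}=0$ unless $\mathbf k'\le\mathbf k$ coordinatewise. So the $\lambda_{\mathbf k}$ with $|\mathbf k|\le d$ are linearly independent on $\mathcal R_d$, and the corresponding $P_{\mathbf k}$ form a basis. If $\omega_{\mathbf k}>\theta$, then $\lambda_{\mathbf k}$ vanishes on $\mathcal I_d(\mu,\theta)$. Therefore

$$\operatorname{codim}\mathcal I_d(\mu,\theta)\ge\#\{\mathbf k:|\mathbf k|\le d,\ \omega_{\mathbf k}>\theta\}.$$

If $\mu$ is a product measure, then $\max_x\mu(x)r^{\mathrm{ord}_xP_{\mathbf k}}=\omega_{\mathbf k}$. The remaining basis elements then lie in $\mathcal I_d(\mu,\theta)$, so equality holds.

The numbers $(1-r)^n\omega_{\mathbf k}$ form a probability law for $\mathbf k$. It is obtained by drawing $x\sim\mu$ and independent $i_v$ with $\Pr(i_v\ge i)=r^i$. Integrating over $\theta$ gives

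$$F_d(\mu)\ge\Pr(|\mathbf k|\le d),\quad\text{with equality for product measures.}\tag{6}$$

Now $\mathbb E[k_v]$ is $1-r$ times the sum, over unordered pairs of entries in the list of $v$, of the smaller weight. Pairs with equal labels contribute $r/(1-r)$ to $\mathbb E[k_v]$. Since $p(1-r)=\Delta$, the other pairs contribute $\Delta V(\pi_v)$. Hence

$$0\le\Phi(\mu)\le\frac{nr}{1-r}+\Delta\sum_vV(\pi_v),\tag{7}$$

with equality on the right for product measures.

**Step 3: One query.** Let $H=\{\psi=0\}$ be the queried hyperplane, with $\psi$ affine. Split $\mu=\mu_{\rm in}+\mu_{\rm out}$ into its parts on and off $H$.

Restriction to $H$ has kernel $\psi\,\mathcal R_{d-1}$ on $\mathcal R_d$. On $\mathcal I_d(\mu,\theta)$ its kernel is $\psi\,\mathcal I_{d-1}(r\mu_{\rm in}+\mu_{\rm out},\theta)$. By rank–nullity,

$$F_d(\mu)-F_{d-1}(r\mu_{\rm in}+\mu_{\rm out})=(1-r)^n\int_0^\infty\Big(\dim\mathcal R_d|_H-\dim\mathcal I_d(\mu,\theta)|_H\Big)d\theta .$$

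The right side is nondecreasing in $\mu$. Comparing $\mu$ with the smaller measure $\mu_{\rm in}+r\mu_{\rm out}$ gives

$$F_d(\mu_{\rm in}+r\mu_{\rm out})-rF_{d-1}(\mu)\le F_d(\mu)-F_{d-1}(r\mu_{\rm in}+\mu_{\rm out}).$$

The unnormalized posteriors after the answers $0$ and $1$ are $\mu^0=q\mu_{\rm in}+p\mu_{\rm out}$ and $\mu^1=p\mu_{\rm in}+q\mu_{\rm out}$. Multiplying the last inequality by $p$ yields

$$F_{d-1}(\mu^0)+F_d(\mu^1)\le pF_d(\mu)+qF_{d-1}(\mu).$$

Subtract both sides from $|\mu|=|\mu^0|+|\mu^1|$ and sum over $d\ge0$. This gives $|\mu^0|+\Phi(\mu^0)+\Phi(\mu^1)\ge\Phi(\mu)+q|\mu|$, that is,

$$\Phi(\mu^0)+\Phi(\mu^1)\ge\Phi(\mu)-\Delta|\mu_{\rm out}|.$$

Let $\mu_t$ be the posterior after $t$ queries, and let $N_\times(t)$ be the count up to that time. By homogeneity, $\Phi(\mu_t)+\Delta N_\times(t)$ is a submartingale. By (7), $\Phi(\mu_t)$ is bounded. Optional stopping gives, for **any** prior $\mu$,

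$$\Delta\,\mathbb E[N_\times]\ge\Phi(\mu)-\mathbb E\,\Phi(\mu_\tau).\tag{8}$$

Applying (7) to the product prior and to $\mu_\tau$ proves (5).

**Step 4: Equality.** Queries of the form $z_v=a$ keep the posterior a product. With $m_a(\theta)=\#\{i:\pi(a)r^i>\theta\}$, we have $V(\pi)=p^{-1}\int\sum_{a<b}m_am_b\,d\theta$.

Query a most probable label $a$. The two unnormalized posteriors are obtained by multiplying $\pi(a)$ by $r$ or by $1/r$, and then scaling by $p$ or $q$ respectively. Wherever another $m_b$ is positive, this multiplication changes $m_a$ by exactly $-1$ or $+1$. The expected decrease of $V$ is therefore

$$\frac\Delta p\int\sum_{b\ne a}m_b\,d\theta=1-\pi(a),$$

which is the expected increase of $N_\times$. ∎

### B. Proof of Theorem 1

**Lemma 1.** *Let $(P,P')$ be a random pair of distinct partitions such that, given $P'$, no value of $P$ has probability above $\beta$. Run a $\delta$-correct algorithm on $P$, and let $N$ count its queries to pairs on which $P$ and $P'$ disagree. Then*

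$$D\,\mathbb E[N]\ge(1-\delta)\ln\frac1{\beta\delta}-\ln2 .$$

*Proof.* Fix $(P,P')$. Let $x$ and $y$ be the probabilities of outputting $P$ under $P$ and $P'$ respectively. The change-of-measure inequality [16, Lemma 1] states that $D\,\mathbb E_P[N]\ge\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))$. The right side is at least $(1-\delta)\ln(1/y)-\ln2$. Correctness on $P'$ gives $\mathbb E[y]\le\beta\delta$. Now apply Jensen's inequality. ∎

Let $N_{ab}$ count the queries between $g_a$ and $g_b$, and let $T^\circ_{ab}$ be the corresponding summand of $T^\circ$.

**Step 1: Two clusters.** We show that

$$\mathbb E[N_{ab}]\ge(1-o(1))T^\circ_{ab}\quad\text{as }\delta\to0,\text{ uniformly in }\mathbf n,a,b.\tag{9}$$

Write $x=n_a\ge y=n_b$. Obtain $P'$ by merging the two clusters. Given $P'$, the merged cluster is uniform among $1+k_{x+y}$ candidates, and $g_a$ is a uniform $x$-subset of it. Each partition arises from at most two such choices. Lemma 1 with $\beta=2/\big((1+k_{x+y})\binom{x+y}x\big)$ gives the second entry of the maximum.

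For the first entry, fix $\varepsilon>0$. By (2) there is $\kappa$ such that $x/y\ge\kappa$ implies

$$V(x,y)\le(1+\varepsilon)\frac{y\ln(x/y)}D\le\frac{1+\varepsilon}D\ln\binom{x+y}x.$$

If $x+y$ is below any fixed bound, then $V(x,y)\le\ln(1/\delta)/D$ for small $\delta$. In both cases the second entry suffices. So assume that $x/y<\kappa$ and that $x+y$ is large.

Condition on all labels outside $\{a,b\}$ and on one uniformly chosen member of $g_a$. The other $n=x+y-1$ labels have the uniform law $\mu$ on labellings with counts $(x-1,y)$. Every query is now either uninformative or a hyperplane query on these labels, and $N_\times=N_{ab}$.

Let $\nu$ be the product measure with the same marginals. The counts $(x-1,y)$ are the most likely ones under $\nu$, so $\mu\le(n+1)\nu$. By (6),

$$F_d(\mu)\le(n+1)\Pr\nolimits_\nu(|\mathbf k|\le d).$$

Under $\nu$ the $k_v$ are independent and nonnegative, and $\mathbb E|\mathbf k|=\Phi(\nu)$. Also $\Pr(k_v=k)\le r^{\lfloor k/2\rfloor}$, so $\mathbb E[k_v^2]\le C$. The Chernoff method, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives

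$$\Pr\nolimits_\nu\big(|\mathbf k|\le\Phi(\nu)-t\big)\le e^{-t^2/(2Cn)}.$$

Thus $F_d(\mu)\le1/(n+1)$ for all $d\le\Phi(\nu)-C\sqrt{n\ln n}$. Since $\Phi(\nu)\le Cn$, it follows that $\Phi(\mu)\ge\Phi(\nu)-C\sqrt{n\ln n}$.

The output and the known member of $g_a$ determine all $n$ labels with probability at least $1-\delta$. Hence $\mathbb E\min\{\hat\pi_v(a),\hat\pi_v(b)\}\le\delta$. The function $t\mapsto V(1-t,t)$ is concave and nondecreasing on $[0,1/2]$, so $\mathbb EV(\hat\pi_v)\le V(1-\delta,\delta)$. Now (7) and (8) give

$$\mathbb E[N_{ab}]\ge V(x-1,y)-nV(1-\delta,\delta)-C\sqrt{n\ln n}.$$

Here $V(x-1,y)\ge(1-1/x)V(x,y)$ and $V(x,y)\ge n/((1+\kappa)\Delta^2)$. The right side is therefore at least $(1-\varepsilon)V(x,y)$ for large $n$ and small $\delta$. This proves (9).

**Step 2: Single items.** For a cluster $a$, let $b=1$ if $a\ne1$, and $b=2$ if $a=1$. Obtain $P'$ by moving a uniform $v\in g_a$ to $g_b$. Given the new labelling, $v$ is uniform among $n_b+1$ items, so Lemma 1 applies with $\beta=2/n_2$. It bounds the number of queries between $v$ and $g_a\cup g_b$.

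Let $N_0$ count the queries that lie within a cluster or touch $g_1$. Summing over all items counts only such queries, and counts each at most twice. Hence

$$\mathbb E[N_0]\ge(1-o(1))\frac M{2D}\ln\frac{n_2}\delta .$$

**Step 3: Summation.** We have $\tau=N_0+\sum_{2\le a<b}N_{ab}$. It remains to show that $\sum_bT^\circ_{1b}+M\ln(M/n_2)=o(T^\circ)$. As in (4),

$$CT^\circ\ge R+M\ln M+(K^2+M)\ln(1/\delta).$$

By (2), $T^\circ_{1b}\le Cn_b(1+\ln(M/n_b))+C\ln(K/\delta)$. The law $(n_b/M)_b$ on the positive integers has mean $R/M$, so its entropy is at most $1+\ln(R/M)$. Moreover,

$$(\eta M)^2\le\Big(\sum_{b\ge2}n_b\Big)^2\le2n_2R,$$

so $M/n_2\le2R/(\eta^2M)$. The quantity to be bounded is therefore at most

$$CM\ln\frac{2eR}{\eta^2M}+CK\ln K+CK\ln\frac1\delta .$$

The first term is $o(R+M\ln M)$. The second is $o(R)$, since $K^2\le2R$. The third is $o(T^\circ)$, since $K\le(K^2+M)/\sqrt M$. ∎

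### C. Proof of Proposition 1

Part 1 follows from $0\le T^*-T^\circ\le K^2\ln K/D$ and (4).

For part 2, let $s=\lceil\ln^3K\rceil$. Add $\lceil K/\ln^8K\rceil$ clusters of each size $2,\dots,2s$. This adds $o(K)$ items. In the new profile, each pair of clusters of size at most $s$ contributes $O(\ln\ln K)$ to $T^*-T^\circ$.

If $K_1$ clusters are larger than $s$, then $R\ge K_1^2s/2$. The pairs involving these clusters contribute at most

$$CKK_1\ln K\le C\,\frac{K^2\ln K+K_1^2s}{\ln K}.$$

Both totals are $o(T^*)$ by (4). ∎

## Appendix B. Proofs of Results in Section IV

### A. Proof of Theorem 3

The running time is immediate. Assume $M\ge2000$. Call an item *misplaced* if it is not in its anchor's cluster.

**Error probability.** With probability at least $1-M^2\gamma$, no Insert, check or Stage 4 test passes on a cross-cluster pair.

In Stage 3, a maximal run of misplaced items on a cycle is bounded by two cross-cluster edges. Both pass with probability at most $\zeta\delta/M$. If one fails and no check passes wrongly, the entire run is removed. So, except with probability $M^2\gamma+\zeta\delta\le\delta/4$, every output cluster lies inside a true cluster. In that case $\hat K\ge K$.

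Fix a true cluster $G$ and a nonempty $A\subsetneq G$. Let $Z_t$ be the running number of zeros minus ones among the Stage 2 and Stage 4 queries between $A$ and $G\setminus A$. Then $r^{-Z_t}$ is a nonnegative supermartingale starting at $1$.

Suppose that $A$ is an output cluster in the case above. Let $s_i$ and $t_j$ be the sizes of the blocks in $A$ and in $G\setminus A$. Every pair of such blocks has reached its threshold, so at the end

$$r^{-Z_t}\ge\prod_{i,j}\frac{4K(s_i+t_j)}\delta\binom{s_i+t_j}{s_i}\ge\frac{4K|G|}\delta\binom{|G|}{|A|}.$$

Here we used $\binom{s+t+t'}s\le\binom{s+t}s\binom{s+t'}s$ in each argument. By Ville's inequality and a union bound over $G$ and $A$, this happens with probability at most $\delta/4$. The total error probability is at most $\delta/2$.

**Expected cost.** Let $M$ be large. Call a quantity *negligible* if it is $o(T^*)$. Write $\tilde C$ for a factor $C\ln^CM$, so that $\tilde C\zeta\to0$. By (4), the following are negligible:

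$$M\sqrt{\ln M},\qquad \tilde CK\ln(M/\delta),\qquad K^2\epsilon^{-5}\sqrt{\ln M}.$$

For the second, use $K\le(K^2+M)/\sqrt M$. For the third, treat $K\le M^{1/3}$ and $K>M^{1/3}$ separately.

Next, $\ln(e+n_a/x)\le\frac{\epsilon an_a}{Kx}+\ln\frac{eK}{\epsilon a}$. Summing over $a$ shows that, for $1\le x\le\epsilon^{-4}\sqrt{\ln M}$,

$$Kx\sum_a\ln(e+n_a/x)\le\epsilon R+K^2x\big(2+\ln\tfrac1\epsilon\big)=o(T^*).\tag{10}$$

**Step 1: Rare events.** Let $u_a$ be the oldest anchor in $g_a$. A search for $v\in g_a$ *misses* if it performs and fails all the listed probes of $u_a$. This has probability at most $\zeta/|A_{u_a}|^2$. Call each of the following a *slip*:

1. An Insert, check or Stage 4 test passes on a cross-cluster pair, or a cycle test or check fails on a same-cluster pair.
2. Some cluster acquires more than $\ln M$ anchors.
3. After Stage 1, some cluster with $n_a\ge\ln^2M$ has no anchor or has $|A_{u_a}|<n_a/\ln M$.

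Once $u_a$ exists, an Insert of $v\in g_a$ enlarges $A_{u_a}$ or causes a slip with probability at least $1-r$. Before a slip, the sizes of $A_{u_a}$ at successive Inserts are nondecreasing. So from any time on, the expected number of further Inserts from $g_a$ that miss before a slip is at most $\sum_{X\ge1}\zeta X^{-2}/(1-r)\le C\zeta$. Each additional anchor requires such a miss. Thus, given the $\xi_v$,

$$\Pr(g_a\text{ acquires more than }k\text{ anchors up to the first slip})\le(C\zeta)^k.\tag{11}$$

By the Chernoff bound, a slip of the third kind has probability at most $Me^{-\epsilon\ln^2M/C}$. Altogether, a slip occurs with probability at most $M^{-7}$.

From any history, the bounds for Test show that the expected remaining cost is at most $M^4\ln(M/\delta)$. We may therefore stop counting after the call in which the first slip occurs. All quantities below refer to the run stopped in this way. In particular, every cluster seen in the pilot has $|A_{u_a}|\ge n_a/\ln^2M$ in Stage 2.

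**Step 2: Cycle tests and checks.** The same-cluster edges have total expected cost at most

$$\frac M\Delta\Big\langle\sqrt{\zeta\delta/M}\Big\rangle=(1+o(1))\frac M{2D}\ln\frac M\delta.\tag{12}$$

Stage 2 misplaces at most $\zeta M$ items in expectation. Each accounts for at most two other edges and three checks, of expected cost $C\ln(M/\delta)$ each. This is negligible.

Let $W$ be the number of misplaced items that survive the checks. The argument on runs above gives $\mathbb E[W]\le\zeta$, conditionally on Stages 1 and 2.

**Step 3: Exhaustive searches.** Call a search *exhaustive* if it misses or if the item's cluster has no anchor. The expected number of misses is at most $C\zeta K$ among Inserts, and at most $\sum_an_a\zeta/|A_{u_a}|^2\le\tilde C\zeta K$ in Stage 2. Every list has length at most $\tilde CK$, so these searches contain a negligible expected number of probes.

Let $U$ count the items in clusters not seen by the pilot. It is determined by the $\xi_v$, and $\mathbb E[U]=\sum_an_a(1-\epsilon)^{n_a}\le K/\epsilon$. At most $K+U$ searches concern a cluster with no anchor.

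If $W=0$, no block contains a misplaced item while a search is running. By (11) and Step 2, the longest list therefore has expected length at most $C\sum_a(\sqrt{\ln M}+\ln n_a)$, given the $\xi_v$. Now (10) with $x=\sqrt{\ln M}/\epsilon$ shows that the expected number of probes in all exhaustive searches is negligible.

A non-exhaustive search for $v\in g_a$ ends no later than the entry $(u_a,G_v)$ of the untruncated list. Here $G_v$ is a suitably coupled variable with $\Pr(G_v\ge i)=r^i$. In Stage 2, the $G_v$ can be taken independent given the pilot.

**Step 4: Inserts.** A probe of an anchor in the item's own cluster ends the search with probability at least $1-r$. Such probes thus cost at most $C\ln(M/\delta)$ per Insert in expectation. Every other probe has expected cost at most $1/\Delta$.

If $u_a$ is the $j$-th oldest anchor, then the position of $(u_a,i)$ is at most $\sum_{i'\ge0}jr^{(i'-i)/2}\le Cjr^{-i/2}$. Apart from exhaustive searches, an Insert therefore makes at most $Cj$ probes in expectation.

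Let $J_a$ be the rank of $g_a$ when the clusters are ordered by their smallest $\xi_v$. By (11), $\mathbb E[j\mid\xi]\le2J_a$ if the pilot sees $g_a$, and $\mathbb E[j\mid\xi]\le2K$ in any case. Moreover,

$$\sum_an_a\mathbb E[J_a]=M+\sum_{a<b}\frac{2n_an_b}{n_a+n_b}\le2R.$$

For $v\in g_a$, the rank $J_a$ is nondecreasing in $\xi_v$, so $\mathbb E[J_a\mathbf 1\{\xi_v\le\epsilon\}]\le\epsilon\,\mathbb E[J_a]$. Given the pilot, an item of a seen cluster enters the pool with probability at most $2\zeta$. So the cost of Inserts not covered by Step 3 is at most

$$C(\epsilon+\zeta)\big(R+M\ln(M/\delta)\big)+\frac{CK}\epsilon\big(K+\ln(M/\delta)\big),$$

which is negligible.

**Step 5: Stage 4 and the cross-cluster queries of Stage 2.** Let $Z_{ab}=Z(g_a,g_b)$. By Wald's identity, Stage 2 makes at most $\mathbb E[Z_{ab}]/\Delta$ queries between $g_a$ and $g_b$ in expectation.

Let $\ell_{ab}$ be the Stage 4 threshold for sizes $n_a,n_b$, with $\hat K$ replaced by its upper bound $K\ln M$. For $a<b$,

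$$\frac{\ell_{ab}}\Delta\le\frac1D\ln\left[\frac K\delta\binom{n_a+n_b}{n_a}\right]+C(\ln\ln M+\ln n_a).\tag{13}$$

The error terms have a negligible sum by (10).

If $W=0$ and neither cluster has a second anchor, then $g_a$ and $g_b$ are blocks. Their Stage 4 test has expected cost at most $(\ell_{ab}-Z_{ab})_+/\Delta$.

The opposite case has probability at most $C\zeta$. It involves at most $\ln^2M$ tests between anchors in $g_a$ and $g_b$, each with

$$g\le\ell_{ab}+CW\ln M+(-Z(A,A'))_+.$$

A probe contributes negatively to some $Z(A,A')$ only if it passed and its item was later removed. Hence $\sum(-Z(A,A'))_+$ is at most $C\ln M$ times the number of items misplaced in Stage 2. These tests have negligible total expected cost. So do the at most $\tilde CK$ tests between anchors of the same cluster.

Up to negligible terms, the cost considered in this step is therefore at most

$$\frac1\Delta\sum_{a<b}\mathbb E\max\{Z_{ab},\ell_{ab}\}.\tag{14}$$

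Condition on the pilot. For seen clusters, let $\phi_{ab}(i)$ count the entries of anchors in $g_b$ that precede $(u_a,i)$ in the untruncated Stage 2 list. Put

$$Y_{ab}=\sum_{v\in g_a}\phi_{ab}(G_v)+\sum_{v\in g_b}\phi_{ba}(G_v),$$

where pilot items receive independent copies of $G_v$. Put $Y_{ab}=0$ if either cluster is unseen. Each probe adds at most $1$ to $Z_{ab}$. By Step 3, we may replace $Z_{ab}$ by $Y_{ab}$ in (14) at negligible cost.

Call a seen cluster *regular* if it has one anchor after the pilot and

$$n_a\le w(u_a)\le(1+4\epsilon)(n_a+2L).$$

By Bernstein's inequality, its pilot count $X$ satisfies $|X/\epsilon-n_a|\le\epsilon n_a+L$ except with probability $2\zeta$. Together with (11), this shows that a cluster is seen and irregular with probability at most $C\zeta$.

For two regular clusters, the pair of entries $(u_a,i),(u_b,j)$ contributes $(1-r)n_ar^i$ to $\mathbb E[Y_{ab}]$ if $(u_a,i)$ comes later, and $(1-r)n_br^j$ otherwise. Hence

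$$\mathbb E[Y_{ab}]\le(1-r)\sum_{i,j}\min\{w(u_a)r^i,w(u_b)r^j\}\le(1+4\epsilon)\Delta V(n_a+2L,n_b+2L).\tag{15}$$

For any seen cluster, $w(u_a)\ge n_a/\ln^2M$, and each of its at most $\ln M$ anchors has weight at most $n_a\ln M$. The same computation then gives $\mathbb E[Y_{ab}]\le\tilde CV(n_a,n_b)$. So the pairs with an irregular cluster contribute negligibly.

For regular clusters, $\phi_{ab}(i)=(i+k)_+$ for some integer $k$. Memorylessness of $G_v$ gives $\operatorname{Var}(Y_{ab})\le C\,\mathbb E[Y_{ab}]$. Consequently,

$$\mathbb E\max\{Y_{ab},\ell_{ab}\}\le(1+\epsilon)\max\{\mathbb E[Y_{ab}],\ell_{ab}\}+C/\epsilon.$$

Finally, let $x=2L/\epsilon$. If $n_b\ge x$, then $V(n_a+2L,n_b+2L)\le(1+\epsilon)V(n_a,n_b)$. Otherwise, (2) bounds it by $Cx\ln(e+n_a/x)$, and these terms have a negligible sum by (10). Together with (13) and (15), this bounds (14) by the sum over pairs in (3), plus $o(T^*)$.

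**Step 6: The same-cluster queries of Stage 2.** A same-cluster probe at position $t$ has expected cost at most $C(\sqrt{\ln M}+\ln t)\le C(\sqrt{\ln M}+\epsilon t)$. Each such probe ends its search with probability at least $1-r$. So the expected sum of their positions is at most $1/(1-r)$ times the expected number of probes in the search.

By Steps 3 and 5, Stage 2 makes at most $CT^*$ probes in expectation. The cost of this step is thus at most $CM\sqrt{\ln M}+C\epsilon T^*$, which is negligible.

Adding (12) and (14) completes the proof. ∎

### B. Proof of Theorem 4

For $M<2000$, use AllPairs. Otherwise let $\rho=M^{-1/4}$ and $t_0=\lceil\sqrt M\ln(1/\gamma)\rceil$, and estimate the noise as follows.

1. Run Test$(\cdot,\cdot;t_0,1)$ on uniformly random pairs until one passes.
2. Run Test$(\cdot,\cdot;1,t_0)$ on uniformly random pairs until one fails.
3. Query each of these two pairs $t_0$ more times, obtaining means $\bar p$ and $\bar q$. Set $p'=\bar p-\rho$ and $q'=\bar q+\rho$.

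Alternate these queries with a run of AllPairs. Use the answer of AllPairs if it finishes first or if $p'-q'<\rho$.

Otherwise, randomize all later answers. If $p'+q'\ge1$, keep each $1$ with probability $1/(p'+q')$ and flip it otherwise. If $p'+q'<1$, keep each $0$ with probability $1/(2-p'-q')$ and flip it otherwise. Run the algorithm of Theorem 3 on the resulting answers, with gap

$$\hat\Delta=\frac{p'-q'}{1+|p'+q'-1|}.$$

**Correctness.** Every pair has mean $p$ or $q$. By Hoeffding's inequality, $p\ge p'$ and $q\le q'$ except with probability $2\gamma^2$. When these inequalities hold, each randomized answer is correct with probability at least $(1+\hat\Delta)/2$. The error probability is at most $M^2\gamma+2\gamma^2+\delta/2\le\delta$.

**Cost.** If $1<K<M$, the fraction of same-cluster pairs is at least $\frac{M-K}{K(M-1)}\ge K^{-2}$. The fraction of cross-cluster pairs is at least $2/M$. Estimating the noise therefore costs at most $C(K^2+M+t_0)=o(T^*_{\Delta_-})$ in expectation.

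For large $M$, except with probability $C\gamma^2$, both selected pairs have the intended type and both means are accurate to within $\rho$. Then $\hat\Delta=\Delta_-+O(\rho)$, and $T^*_{\hat\Delta}=(1+o(1))T^*_{\Delta_-}$ uniformly. For the terms $V(x,y)$, this last claim follows from (2) when $x/y$ is large, and from compactness otherwise. Theorem 3 now applies.

On the exceptional event, either AllPairs runs or $\hat\Delta\ge\rho/2$. In the latter case there are at most $M^3$ tests, each with $h+g\le M^2\ln(M/\delta)$. A test has expected length at most $(h+g)^2$, whatever its bias. The exceptional event thus contributes at most $C\gamma^2M^7\ln^2(M/\delta)=o(1)$.

**Lower bound.** Start from symmetric noise with gap $\Delta_+$. With probability $|p+q-1|$, overwrite each answer by $\mathbf 1\{p+q>1\}$. This produces the noise $(p,q)$. Any algorithm for $(p,q)$ therefore gives one for gap $\Delta_+$ with the same cost, and Theorem 1 applies. ∎

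## Appendix C. Proofs of Results in Section V

### A. Proof of Corollary 1

By (2) and Pinsker's inequality $D\ge2\Delta^2$, each summand of (3) is at most $(n_a+n_b)/(2\Delta^2)+\ln(K/\delta)/D$. So every profile with at most $K$ clusters has

$$T^*\le\frac{M(K-1)}{2\Delta^2}+\frac{M\ln(M/\delta)}{2D}+\frac{K^2\ln(K/\delta)}{2D}.\tag{16}$$

The last term is of lower order, so Theorem 3 gives the upper bound. For the lower bound, apply Theorem 1 to clusters whose sizes differ by at most one, using $V(n_a,n_b)\ge\lfloor M/K\rfloor/\Delta^2$. ∎

### B. Proof of Corollary 2

For the upper bound, cluster $\lceil\alpha M\rceil+1$ items using Theorem 3 with $\delta=1/M$, and apply (16).

For the lower bound, fix $\beta>0$. Let $S$ contain each item with probability $\beta$, independently of everything else. Apply Theorem 2 conditionally on $S$ and its labels. The prior terms sum to $(M-|S|)(K-1)/(2\Delta^2)$.

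Relabel the algorithm's output by the permutation that fits best on $S$. By Hoeffding's inequality and a union bound over $K!=e^{o(M)}$ permutations, this loses only $o(1)$ in expected accuracy. The relabelled output depends only on the transcript, $S$ and the labels in $S$. Therefore

$$\sum_v\mathbb E\max_a\hat\pi_v(a)\ge(\alpha-o(1))M.$$

In $V(\pi)$, bound the pairs containing a most probable label by the logarithmic bound in (2), and the other pairs by the linear one. This gives

$$V(\pi)\le\frac{K(1-\max_a\pi(a))}{2\Delta^2}+C\ln K.$$

Theorem 2 now yields $\mathbb E[\tau]\ge(\alpha-\beta-o(1))MK/(2\Delta^2)$. Let $\beta\to0$. ∎
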